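# An Elementary Proof of the Robustness Certificate for Statistically Robust WDRO

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistically robust Wasserstein distributionally robust optimization (SR-WDRO) comes with a certificate, due to Liu, Wang, Zhu, Miao and Gao: outside an event of explicit, exponentially small probability, its training loss bounds the adversarial test loss of every model. The existing proof uses large deviations and metric entropy on a space of measures. We give a short, self-contained proof based on one explicit coupling and one telescoping product. It yields the published inequality, with unchanged constants, whenever the sample space has diameter at least $1.01$ or the Wasserstein order is at least $1.3$. Some restriction is necessary: we construct counterexamples to the published statement, and they show that both thresholds are within $0.01$ of optimal. For arbitrary diameter and order, the same proof gives the certificate with the covering radius halved.

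## 1 Introduction

A model trained on finitely many samples and then attacked at test time faces two kinds of error: the sample misrepresents the population, and the adversary moves the test points. The SR-WDRO framework of Liu et al. (2025) addresses both. Given the empirical distribution $\mathcal D_n$ of $n$ independent draws from $\mathcal D$, it minimizes

$$
\mathcal L_{\rho,\gamma}(\theta,\mathcal D_n)=\sup_{\mathcal D'\in\mathcal U_{\rho,\gamma}(\mathcal D_n)}\mathbb E_{\mathcal D'}[L(\theta,z)],
$$

where

$$
\mathcal U_{\rho,\gamma}(\mathcal D_n)=\{\mathcal D':\ \exists\,\mathcal Q\ \text{ with }\ \mathrm W_p(\mathcal D_n,\mathcal Q)\le\rho,\ \ \mathrm{KL}(\mathcal Q,\mathcal D')\le\gamma\}. \tag{1}
$$

Their main result (Liu et al., 2025, Theorem 5) states that, with high probability, training with $\rho=\varepsilon+\sigma$ certifies the test loss under attacks of size $\varepsilon$. Its proof imports four results:

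1. a finite-sample Sanov bound for general sets of measures;
2. a bound on the Lévy–Prokhorov covering numbers of the space of measures;
3. Strassen's coupling theorem;
4. a lemma that exchanges a KL constraint with a transport constraint.

None of these is needed, because the intermediate distribution $\mathcal Q$ in (1) can be written down. We split the sample space into small cells, spread each sample point over its cell according to $\mathcal D$, and mix in a small multiple of $\mathcal D$. The transport cost can be read off from this description. The KL divergence depends only on the cell counts, and we control it one sample at a time. To handle an attack, we apply it to both $\mathcal Q$ and $\mathcal D$.

Our contributions are the following.

- We prove a certificate for any finite partition (Theorem 3), using only the inequalities of Jensen, Bernoulli, Markov and Minkowski.
- By choosing its parameters, we recover the published bound when $\operatorname{diam}(\mathcal Z)\ge1.01$ or $p\ge1.3$, and a corrected bound in all cases (Theorem 4).
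- We show that the published statement is false without some such restriction (Proposition 6), and we identify the faulty step in its proof.

## 2 Related Works

**Certificates for smoothed KL ambiguity sets.** The proof of Liu et al. (2025) follows Bennouna et al. (2022, 2023), who combine KL with a Lévy–Prokhorov constraint. Liu, Van Parys and Lam (2023) study both Wasserstein and Lévy–Prokhorov smoothing. These finite-sample bounds rest on the covering argument of Dembo and Zeitouni (2009, Exercise 6.2.19), a Wasserstein version of which appears in Bolley et al. (2007). Birrell and Shen (2026) prove a different kind of guarantee, which compares empirical and population robust values and depends on the complexity of the loss class.

**Discretization.** Passing to a finite partition and reweighting $\mathcal D$ cell by cell is a classical route to Sanov's theorem; see Csiszár (2006) and Baldasso et al. (2023). We borrow this device.

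**Concentration of relative entropy.** For the empirical law $\hat\pi$ of $n$ draws from a law $\pi$ on $k$ letters, Agrawal (2020) proved that $\mathbb E\,e^{(1-t)n\mathrm{KL}(\hat\pi,\pi)}\le t^{-(k-1)}$. Guo and Richardson (2021) refined this bound. By convexity, it implies our Lemma 8 with exponent $k-1$ in place of $k/2$.

The statistic in Lemma 8, the divergence of an estimate shrunk toward the true law, is the one that Chowdhury et al. (2023) control by the method of mixtures. Our one-step estimate uses the add-one-half weights of Krichevsky and Trofimov (1981), in the manner of last-step minimax prediction (Takimoto and Warmuth, 2000). What we add is the combination of these ideas into a direct proof of the certificate. No result of these papers is assumed.

## 3 Preliminaries

**Notations.** Let $(\mathcal Z,\mathrm d)$ be a nonempty compact metric space with diameter $\Delta$. Write $\mathbb B(z;r)$ for the closed ball of radius $r$ about $z$. The covering number $m(\mathcal Z,r)$ is the least number of such balls, centered in $\mathcal Z$, that cover $\mathcal Z$. Distributions are Borel probability measures on $\mathcal Z$, and $T_\#\mu$ is the image of $\mu$ under a map $T$. Throughout, $p\ge1$, $n\ge1$, $\gamma>0$, $\sigma>0$ and $\varepsilon\ge0$.

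**Definition 1 (Wasserstein metric).** $\mathrm W_p(\mu,\nu)$ is the infimum of $(\mathbb E\,\mathrm d(X,Y)^p)^{1/p}$ over random pairs with $X\sim\mu$ and $Y\sim\nu$.

**Definition 2 (KL divergence).** If $\mu$ has density $f$ with respect to $\nu$, then $\mathrm{KL}(\mu,\nu)=\mathbb E_\nu[f\log f]$. Otherwise $\mathrm{KL}(\mu,\nu)=\infty$.

The parameter set $\Theta$ and the loss $L$ are arbitrary, subject to two conventions implicit in Liu et al. (2025). First, the expectations of $L$ are defined. Second, for each $\theta$ the worst-case attack is a Borel map

$$
T_\theta(z)\in\operatorname*{arg\,max}_{z'\in\mathbb B(z;\varepsilon)}L(\theta,z').
$$

A lower bound on the probability of a statement means that the statement holds on a measurable event of at least that probability.

## 4 Statistically Robust WDRO

Section 4.1 states the certificates, and Section 4.2 shows why the published one needs a restriction. All proofs are in the Appendix.

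### 4.1 Certified generalization and robustness

Let $\mathcal C$ denote the statement

$$
\forall\theta\in\Theta:\qquad \mathbb E_{\mathcal D}\Big[\max_{z'\in\mathbb B(z;\varepsilon)}L(\theta,z')\Big]\le\mathcal L_{\varepsilon+\sigma,\gamma}(\theta,\mathcal D_n).
$$

Theorem 5 of Liu et al. (2025) asserts that

$$
\mathbb P(\mathcal C)\ge1-e^{-n\gamma}\Big(\frac4\delta\Big)^{m(\mathcal Z,\delta)},\qquad\text{where }\ \delta=\Big(\frac{\sigma}{\Delta+1}\Big)^p. \tag{2}
$$

Their generalization certificate is the case $\varepsilon=0$. We derive both from the following statement.

**Theorem 3 (Partition certificate).** *Suppose that $\mathcal Z$ is partitioned into at most $k$ Borel sets of diameter at most $r$, and that $t\in(0,1)$ satisfies*

$$
(1-t)\,r^p+t\,\Delta^p\le\sigma^p. \tag{3}
$$

*Then $\mathbb P(\mathcal C)\ge1-e^{-n\gamma}\,t^{-k/2}$. If $\sigma\ge\Delta$, then $\mathcal C$ holds for every sample, without reference to a partition.*

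The quantity $\max_{0\le u\le1}u^{p-1}(1-u)=(p-1)^{p-1}/p^p$ decreases strictly from $1$ to $0$ as $p$ runs over $[1,\infty)$. Let $p_0$ be the order at which it equals $1/2$. Evaluation gives $1.29<p_0<1.3$.

**Theorem 4 (Robustness certificate).** *Let $\delta=(\sigma/(\Delta+1))^p$.*

*(i) If $\Delta\ge1.01$ or $p\ge p_0$, then (2) holds.*

*(ii) For every $\Delta$ and $p$, inequality (2) holds with $m(\mathcal Z,\delta/2)$ in place of $m(\mathcal Z,\delta)$. In fact,*

$$
\mathbb P(\mathcal C)\ge1-e^{-n\gamma}\Big(\frac1{\sqrt\delta}\Big)^{m(\mathcal Z,\delta/2)}.
$$

**Remark 5.** Part (i) covers the classification setting of Liu et al. (2025, Section 5). Their metric charges a very large constant for changing a label, and $\Delta$ is at least that constant.

### 4.2 Necessity of a restriction

A ball of radius $\delta$ can contain many points at mutual distance $2\delta$. If the transport budget is smaller than $2\delta$, a model that memorizes the sample can exploit this.

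**Proposition 6 (Counterexample).** *Let $p,\Delta,\sigma,\varepsilon$ satisfy $\varepsilon+\sigma<\min\{2\delta,\Delta\}$. Then there are a box $\mathcal Z$ of diameter $\Delta$ in the $\ell_\infty$ metric, a distribution $\mathcal D$, a nonnegative loss that is $1$-Lipschitz in $z$, and values of $\gamma$ and $n$, such that $\mathbb P(\mathcal C)=0$ while the right side of (2) is at least $0.99$.*

*For $p=1$, the hypothesis can be met for every $\Delta\in(0,1)$. For each $p\in[1,p_0)$, it can be met for some $\Delta$. In both cases $\varepsilon$ may be zero or any sufficiently small positive number.*

Thus $p_0$ in Theorem 4(i) is optimal, and $1.01$ cannot be replaced by any number below $1$.

For a concrete instance, take $\mathcal Z=[0,0.2]^{21}$, $p=1$, $\sigma=0.12$, $\varepsilon\le0.05$, $\gamma=0.02$ and $n=1000$. Then $\delta=0.1$ and $m(\mathcal Z,\delta)=1$, so (2) promises probability at least $1-40e^{-20}$. Yet for every sample, the construction in Appendix A.3 gives a model with robust training loss at most $0.19$ and test loss above $0.199$.

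**Remark 7 (Comparison with the published argument).** Appendix A.2 of Liu et al. (2025) bounds the internal covering number of a set of measures by that of the space of all measures, at the same radius. Internal covering numbers are not monotone under inclusion, since moving the centers into a subset can double the radius. Repairing this step gives the prefactor $(8/\delta)^{m(\mathcal Z,\delta/2)}$, which is the form found in Liu, Van Parys and Lam (2023, proof of Theorem B.3). Theorem 4(ii) improves on this repaired bound.

## 5 Conclusions

The SR-WDRO certificate follows from an explicit choice of the intermediate distribution in the ambiguity set. Mixing a fraction $t$ of the true distribution into the smoothed sample adds at most $t\Delta^p$ to the transport cost. In exchange, the failure probability has a prefactor $t^{-k/2}$ that does not depend on $n$.

**Limitations and future works.** Inequality (2) is false in full generality, and we do not locate the exact boundary of its validity. For $\sigma<\Delta$, Theorem 3 proves it whenever (3) holds with $r=2\delta$ and $t=\delta^2/16$, and Proposition 6 refutes it for small $\varepsilon$ whenever $\sigma<2\delta$. A thin strip of parameters lies between these conditions; for $p=1$ it is contained in $1\le\Delta<1.01$. There Theorem 4(ii) applies, but we neither prove nor refute (2). As in earlier work, the covering number can be exponential in the dimension.

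## References

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020. arXiv:1904.02291.

R. Baldasso, R. I. Oliveira, A. Pereira and G. Reis. A proof of Sanov's theorem via discretizations. *Journal of Theoretical Probability*, 2023.

A. Bennouna, B. Van Parys and R. Lucas. Holistic robust data-driven decisions. arXiv:2207.09560, 2022.

A. Bennouna, R. Lucas and B. Van Parys. Certified robust neural networks: Generalization and corruption resistance. *ICML*, 2023. arXiv:2303.02251.

J. Birrell and X. Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.

F. Bolley, A. Guillin and C. Villani. Quantitative concentration inequalities for empirical measures on non-compact spaces. *Probability Theory and Related Fields*, 2007.

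S. R. Chowdhury, P. Saux, O.-A. Maillard and A. Gopalan. Bregman deviations of generic exponential families. *COLT*, 2023. arXiv:2201.07306.

I. Csiszár. A simple proof of Sanov's theorem. *Bulletin of the Brazilian Mathematical Society*, 2006.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd edition. Springer, 2009.

F. R. Guo and T. S. Richardson. Chernoff-type concentration of empirical probabilities in relative entropy. *IEEE Transactions on Information Theory*, 2021. arXiv:2003.08614.

R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 1981.

S. Liu, Y. Wang, Y. Zhu, Y. Miao and X.-S. Gao. Provable robust overfitting mitigation in Wasserstein distributionally robust optimization. *ICLR*, 2025. arXiv:2503.04315.

Z. Liu, B. P. G. Van Parys and H. Lam. Smoothed $f$-divergence distributionally robust optimization. arXiv:2306.14041, 2023.

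E. Takimoto and M. K. Warmuth. The last-step minimax algorithm. *ALT*, 2000.

## A Appendix

### A.1 A bound on a finite alphabet

**Lemma 8.** *Let $\hat\pi$ be the empirical law of $n$ independent draws from a law $\pi$ on $\{1,\dots,k\}$ with all $\pi_j>0$. For $t\in(0,1)$, put $q=(1-t)\hat\pi+t\pi$. Then*

$$
\mathbb E\,e^{n\,\mathrm{KL}(q,\pi)}\le t^{-k/2}.
$$

*Proof.* The divergence vanishes when $k=1$, so let $k\ge2$. Define $\alpha>0$ by $\alpha/(\alpha+n)=t$. After $i$ draws, let $b_j$ be $\alpha\pi_j$ plus the number of occurrences of $j$ so far, and let $s=\sum_jb_j=\alpha+i$. With $h(x)=x\log x-x$, put

$$
\Phi_i=\sum_jb_j\log\frac{b_j}{s\,\pi_j}=\sum_jh(b_j)-h(s)-\sum_jb_j\log\pi_j .
$$

Then $\Phi_0=0$ and $\Phi_n=(\alpha+n)\,\mathrm{KL}(q,\pi)\ge n\,\mathrm{KL}(q,\pi)$.

Since $h'=\log$ is increasing and concave,

$$
\log x\le h(x+1)-h(x)\le\log\big(x+\tfrac12\big)\qquad(x>0).
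$$

If the next draw is $j$, then $b_j$ and $s$ each increase by $1$, so $e^{\Phi_{i+1}-\Phi_i}\le(b_j+\frac12)/(s\pi_j)$. This draw has probability $\pi_j$. Hence

$$
\mathbb E\big[e^{\Phi_{i+1}-\Phi_i}\,\big|\,\text{first } i\text{ draws}\big]\le\sum_j\frac{b_j+\frac12}{s}=1+\frac{k}{2s}\le\Big(\frac{\alpha+i+1}{\alpha+i}\Big)^{k/2},
$$

where the last step is Bernoulli's inequality with exponent $k/2\ge1$. These bounds are deterministic, and their product over $i=0,\dots,n-1$ telescopes:

$$
\mathbb E\,e^{\Phi_n}\le\Big(\frac{\alpha+n}{\alpha}\Big)^{k/2}=t^{-k/2}.\qquad\square
$$

### A.2 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Discard the cells of $\mathcal D$-measure zero. Almost surely they contain no sample point, and lowering $k$ only strengthens the claim. Call the remaining cells $A_1,\dots,A_k$, and set

$$
\pi_j=\mathcal D(A_j),\qquad q_j=(1-t)\,\mathcal D_n(A_j)+t\,\pi_j,\qquad\mathcal Q=\sum_jq_j\,\mathcal D(\,\cdot\mid A_j).
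$$

*Divergence.* The density $f$ of $\mathcal Q$ with respect to $\mathcal D$ equals $q_j/\pi_j$ on $A_j$, so $\mathrm{KL}(\mathcal Q,\mathcal D)=\mathrm{KL}(q,\pi)$. By Lemma 8 and Markov's inequality, $\mathrm{KL}(\mathcal Q,\mathcal D)\le\gamma$ with probability at least $1-e^{-n\gamma}t^{-k/2}$. Fix a sample for which this holds.

*Transport.* Draw $X\sim\mathcal D_n$. With probability $1-t$, draw $Y$ from $\mathcal D$ conditioned on the cell containing $X$. With probability $t$, draw $Y$ from $\mathcal D$. Then $Y\sim\mathcal Q$, and by (3),

$$
\mathbb E\,\mathrm d(X,Y)^p\le(1-t)r^p+t\Delta^p\le\sigma^p.
$$

*Attack.* Let $\theta\in\Theta$ be arbitrary and put $T=T_\theta$. Since $\mathrm d(X,T(Y))\le\mathrm d(X,Y)+\varepsilon$, Minkowski's inequality gives

$$
\mathrm W_p(\mathcal D_n,T_\#\mathcal Q)\le\sigma+\varepsilon.
$$

The density of $T_\#\mathcal Q$ with respect to $T_\#\mathcal D$, composed with $T$, is $\mathbb E_{\mathcal D}[f\mid T]$. Jensen's inequality for $x\log x$ therefore gives the usual data-processing bound

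$$
\mathrm{KL}(T_\#\mathcal Q,T_\#\mathcal D)\le\mathrm{KL}(\mathcal Q,\mathcal D)\le\gamma.
$$

Thus $T_\#\mathcal D\in\mathcal U_{\varepsilon+\sigma,\gamma}(\mathcal D_n)$, and

$$
\mathbb E_{\mathcal D}\Big[\max_{z'\in\mathbb B(z;\varepsilon)}L(\theta,z')\Big]=\mathbb E_{T_\#\mathcal D}[L(\theta,z)]\le\mathcal L_{\varepsilon+\sigma,\gamma}(\theta,\mathcal D_n).
$$

This proves $\mathcal C$.

If $\sigma\ge\Delta$, take instead $\mathcal Q=\mathcal D$ and $Y$ independent of $X$. The attack step then applies to every sample. $\square$

**Proof of Theorem 4.** By the last assertion of Theorem 3, we may assume $\sigma<\Delta$, so that $\delta<1$. Given a finite cover by balls, assign each point to the first ball containing it. This gives a Borel partition whose cells have diameter at most twice the radius. It remains to choose the parameters of Theorem 3 and check (3), recalling that $\sigma^p=\delta(\Delta+1)^p$.

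*Part (i).* Take $k=m(\mathcal Z,\delta)$, $r=2\delta$ and $t=\delta^2/16$. Then $t^{-k/2}=(4/\delta)^{m(\mathcal Z,\delta)}$, as required.

Suppose that $\Delta\ge1.01$. Then

$$
\delta(\Delta-2\delta)=\delta(\Delta-1)+\delta(1-2\delta)\le(\Delta-1)+\tfrac18\le16(\Delta-1),
$$

and therefore

$$
(1-t)r+t\Delta=\delta\Big(2+\frac{\delta(\Delta-2\delta)}{16}\Big)\le\delta(\Delta+1).
$$

Both $r$ and $\Delta$ are at most $\Delta+1$, so multiplying by $(\Delta+1)^{p-1}$ gives (3).

Suppose instead that $p\ge p_0$. Put $u=\sigma/(\Delta+1)$ and $a=u/(1-u)$. Then $a<\Delta$ and $\delta(a+1)^p=a^p$. By the definition of $p_0$ we have $2u^{p-1}(1-u)\le1$, which says that $r\le a$. Since $t\le\delta$, the function $x\mapsto\delta(x+1)^p-tx^p$ is increasing for $x\ge0$. Comparing its values at $\Delta$ and $a$ gives

$$
\sigma^p-t\Delta^p\ge(1-t)a^p\ge(1-t)r^p,
$$

which is (3).

*Part (ii).* Take $k=m(\mathcal Z,\delta/2)$ and $r=t=\delta$. The left side of (3) is at most $\delta(1+\Delta^p)\le\delta(\Delta+1)^p$. The prefactor is $\delta^{-k/2}\le(4/\delta)^k$. $\square$

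### A.3 Proof of Proposition 6

Put $r=\min\{2\delta,\Delta\}$. Since $\sigma<\Delta$, we have $\delta<1$. Choose, in this order:

1. $\gamma>0$ so that $c:=\varepsilon+\sigma+r\sqrt{\gamma/2}<r$;
2. $n$ so that $e^{-n\gamma}(4/\delta)^{\lceil\Delta/r\rceil}\le0.01$;
3. an integer $M$ so that $r(1-n2^{-M})>c$.

Let $\mathcal Z=[0,\Delta]\times[0,r]^M$ with the $\ell_\infty$ metric. It has diameter $\Delta$ and is a union of $\lceil\Delta/r\rceil$ cubes of side $r\le2\delta$. Hence $m(\mathcal Z,\delta)\le\lceil\Delta/r\rceil$, and the right side of (2) is at least $0.99$.

Let $\mathcal D$ be uniform on $\{0\}\times\{0,r\}^M$, a set of $2^M$ points at mutual distance $r$. Let $\Theta=\mathcal Z^n$ and

$$
L(\theta,z)=\min\{r,\ \mathrm d(z,\theta_1),\dots,\mathrm d(z,\theta_n)\}.
$$

Given any sample from $\mathcal D$, take $\theta$ to be the sample itself. The loss equals $r$ at every unsampled point of the support, so

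$$
\mathbb E_{\mathcal D}\Big[\max_{z'\in\mathbb B(z;\varepsilon)}L(\theta,z')\Big]\ge\mathbb E_{\mathcal D}[L(\theta,z)]\ge r(1-n2^{-M})>c.
$$

Now let $\mathcal D'\in\mathcal U_{\varepsilon+\sigma,\gamma}(\mathcal D_n)$, with intermediate distribution $\mathcal Q$. The function $L(\theta,\cdot)$ is $1$-Lipschitz and vanishes on the sample, so

$$
\mathbb E_{\mathcal Q}[L(\theta,z)]\le\mathrm W_1(\mathcal D_n,\mathcal Q)\le\mathrm W_p(\mathcal D_n,\mathcal Q)\le\varepsilon+\sigma.
$$

Pinsker's inequality states that $\sup_A|\mathcal Q(A)-\mathcal D'(A)|\le\sqrt{\mathrm{KL}(\mathcal Q,\mathcal D')/2}$. As $0\le L\le r$, it follows that $\mathbb E_{\mathcal D'}[L(\theta,z)]\le c$. Therefore $\mathcal L_{\varepsilon+\sigma,\gamma}(\theta,\mathcal D_n)\le c$, and $\mathcal C$ fails.

It remains to exhibit parameters with $\sigma<\min\{2\delta,\Delta\}$. Every sufficiently small $\varepsilon\ge0$ then satisfies the hypothesis.

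- If $p=1$ and $0<\Delta<1$, take any $\sigma\in(0,\Delta)$. Then $2\delta=2\sigma/(\Delta+1)>\sigma$.
- If $1\le p<p_0$, choose $u\in(0,1)$ with $2u^{p-1}(1-u)>1$, and set $\Delta=2u^p$ and $\sigma=u(\Delta+1)$. Then $2\delta=\Delta$ and $\Delta-\sigma=2u^p(1-u)-u>0$. $\square$
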